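# Fenchel duality under averaged near convexity: an exact criterion for algebraic constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Grad and Wanka proved that Fenchel's duality theorem survives when the convexity inequality is assumed for a single constant, provided the epigraphs have non-empty relative interiors. We ask whether it is enough to assume the inequality on average over constants $t_1,\dots,t_k\in(0,1)$, with positive weights $w_j$ of sum one. For algebraic constants we prove that it is enough if and only if every field embedding $\sigma$ with $\sum w_j\sigma(t_j)=\sum w_jt_j$ satisfies $\sum w_j|\sigma(t_j)|^2<\sum w_jt_j$. For arbitrary real constants this condition remains necessary but is no longer sufficient, and it fails whenever two constants are algebraically independent. Under the same regularity conditions, any duality gap that occurs is infinite.

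**Keywords.** Fenchel duality, nearly convex functions, Bernstein–Doetsch theorem, algebraic conjugates

**AMS subject classification.** 26A51, 39B62, 49N15

## 1 Introduction

A function is nearly convex if it satisfies the convexity inequality for one fixed constant in $(0,1)$. The notion goes back to Green and Gustin [7] for sets and to Aleman [1] for functions. Boţ, Grad and Wanka [4] extended Fenchel's duality theorem to such functions. Besides the usual condition on the domains, they require only that the epigraphs have non-empty relative interiors, which amounts to a local one-sided bound on each function.

The journal version of [4] shows that near convexity cannot be replaced by convexity of the closed epigraph. Later duality and optimality results, such as [5] and [16], concern almost convex functions, whose epigraphs lie between a convex set and its closure. (These are now often called nearly convex too.) Such results assume the regularity that [4] derives from an inequality, so they do not tell us how much that inequality can be weakened.

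We answer this question for weighted averages of finitely many convexity inequalities with algebraic constants. Theorem 3.2 gives a necessary and sufficient condition on the constants and the weights. Every average of rational constants satisfies it, while irrational constants can produce a sharp threshold. For instance, give the constants $\sqrt2-1$, $1/2$, $2-\sqrt2$ the weights $\varepsilon/2$, $1-\varepsilon$, $\varepsilon/2$. Then the duality theorem holds for $0<\varepsilon<17-12\sqrt2$ and fails for $17-12\sqrt2\le\varepsilon<1$.

The closest earlier work concerns $t$-Wright convexity, the case of two constants $t$ and $1-t$ with equal weights. Maksa, Nikodem and Páles [11] showed that it implies midpoint convexity for rational $t$ and for certain algebraic $t$. They also gave counterexamples when $t$ is transcendental or has a conjugate at distance at least $1/2$ from $1/2$. The necessity of our condition comes from adapting their construction. For regularity theorems on this class, see [9] and [13].

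Our main contribution is sufficiency. For a single constant, midpoint convexity on an interval follows from finitely many instances of the given inequality ([6], [10]). For averages no such derivation need exist, even when the theorem is true (Remark 3.2). We use instead a growth estimate and averages over lattices in a number field.

Section 2 contains the definitions and two reductions. Section 3 settles the algebraic case. Section 4 treats arbitrary constants. It settles transcendence degree at least two and shows that the criterion is not sufficient in transcendence degree one, where we do not obtain a full classification.

## 2 Preliminaries

We follow the notation of [14]. In particular, ri, cl and aff denote relative interior, closure and affine hull, and $\delta_S$ is the indicator function of $S$. For a function $f$ to be minimized, $f^*(u)=\sup_x\{u^Tx-f(x)\}$. For a function $g$ to be subtracted, the domain, epigraph, properness and conjugate are taken in the concave sense, so $g^*(v)=\inf_y\{v^Ty-g(y)\}$.

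Let $f$ and $g$ be proper functions on $\mathbb R^n$ and $\mathbb R^m$, and let $A:\mathbb R^n\to\mathbb R^m$ be linear. *Strong duality* means that
$$\inf_{x}\,[f(x)-g(Ax)]=\sup_{v}\,\{g^*(v)-f^*(A^*v)\}\tag{1}$$
and that the supremum is attained. The inequality $\ge$ always holds. We use the conditions

(i) there is an $x'\in\operatorname{ri}(\operatorname{dom}f)$ with $Ax'\in\operatorname{ri}(\operatorname{dom}g)$,

(ii) $\operatorname{ri}(\operatorname{epi}f)\ne\emptyset$,

(iii) $\operatorname{ri}(\operatorname{epi}g)\ne\emptyset$.

**Theorem 2.1.** ([4, Theorem 4.1]) *If $f$ is proper and nearly convex, $g$ is proper and nearly concave, and (i)–(iii) are satisfied, then strong duality holds.*

Our proofs use only the classical case of convex $f$ and concave $g$, where (ii) and (iii) are automatic (see [14, Sections 16 and 31]).

**Definition 2.1.** A *mixture* $\mu$ consists of constants $0<t_1<\dots<t_k<1$ and real weights $w_j>0$ with $\sum w_j=1$. Put $\tau=\sum w_jt_j$ and $K=\mathbb Q(t_1,\dots,t_k)$. A proper function $f$ is *$\mu$-convex* if
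$$\sum_{j=1}^k w_jf\big((1-t_j)x+t_jy\big)\le(1-\tau)f(x)+\tau f(y)\qquad\forall x,y\in\operatorname{dom}f.\tag{2}$$
A function $g$ is *$\mu$-concave* if $-g$ is $\mu$-convex.

For $k=1$ this is near convexity. Convex functions are $\mu$-convex for every $\mu$. Setting
$$t_0=0,\quad t_{k+1}=1,\qquad c_0=1-\tau,\quad c_{k+1}=\tau,\quad c_j=-w_j\ \ (1\le j\le k),$$
we can write (2) as $\sum c_jf(x+t_jh)\ge0$. Sums involving $c_j$ run from $0$ to $k+1$. We have
$$\sum c_j=\sum c_jt_j=0,\qquad \gamma:=\sum c_jt_j^2=\sum w_jt_j(1-t_j)>0.$$

**Definition 2.2.** The mixture $\mu$ satisfies *condition* (C) if, for every field embedding $\sigma:K\to\mathbb C$,
$$\sum w_j\sigma(t_j)=\tau\quad\Longrightarrow\quad\sum w_j|\sigma(t_j)|^2<\tau .$$

The embedding is not applied to the weights. The inclusion $K\subseteq\mathbb R$ always satisfies the implication, since $\gamma>0$.

**Example 2.1.** Even under (C) and (ii), a $\mu$-convex function need not be nearly convex for any constant. Let $\mu$ give equal weights to $1/3$ and $2/3$, and put $R=\mathbb Z[1/3]$. Define $f$ on $\mathbb R^2$ to be $0$ on the open upper half-plane and on $2R\times\{0\}$, to be $1$ on $(1+2R)\times\{0\}$, and to be $+\infty$ elsewhere.

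For $x,y\in R$, the numbers $(2x+y)/3$ and $(x+2y)/3$ are congruent modulo $2R$ to $y$ and $x$, respectively. This gives (2) on the axis, and the other cases are clear. Near convexity with constant $\alpha$ would force $f(\alpha,0)<1$ and $f(1-\alpha,0)<1$. Then $1\in2R$, which is false.

A set $S$ is nearly convex if $(1-t)S+tS\subseteq S$ for some $t\in(0,1)$. The domain of a $\mu$-convex function has this property.

**Lemma 2.1.** ([1]; [4, Lemma 2.3]) *If $S\subseteq\mathbb R^n$ is nearly convex, then $\operatorname{ri}S$ is convex, and $[x,y)\subseteq\operatorname{ri}S$ for all $x\in\operatorname{ri}S$ and $y\in\operatorname{cl}S$.*

We say that $f$ has *property* (L) if it is convex on every bounded open segment in $\operatorname{dom}f$ on which it is bounded above.

**Lemma 2.2.** *Let $\mu,\mu'$ be mixtures. Let $f$ be proper and $\mu$-convex, let $g$ be proper and $\mu'$-concave, and assume (i)–(iii). If $f$ and $-g$ have property* (L), *then strong duality holds.*

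**Proof.** By (ii), $f$ is bounded above on a relatively open ball $B$ of $\operatorname{aff}(\operatorname{dom}f)$. This ball lies in the convex set $U=\operatorname{ri}(\operatorname{dom}f)$.

Take a line in $\operatorname{aff}(\operatorname{dom}f)$ that meets $B$, and identify its intersection with $U$ with an open interval $J$. By (L), $f$ is convex on the part of $J$ inside $B$. Let $(a,b)$ be a maximal open subinterval of $J$ that contains this part and on which $f$ is convex.

Suppose $b\in J$. Choose $x_0\in(a,b)$ and $y_0\in J$ with $y_0>b$ and $(1-t_k)x_0+t_ky_0<b$. Applying (2) to the pairs $(x_0,y)$ with $y\in[b,y_0]$ shows that $f$ is bounded below on $[b,y_0]$. By convexity it is also bounded below on $[x_0,b)$. Every $z$ near $b$ has the form $(1-t_k)x+t_ky_0$ with $x$ in a fixed compact subset of $(x_0,b)$. Hence (2), applied to $(x,y_0)$, bounds $f$ from above near $b$. By (L), $f$ is convex near $b$, contradicting maximality. The same argument applies to $a$, so $f$ is convex on $J$.

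Every point of $U$ has a relative neighbourhood of the form $(1-r)B+rz'$ with $z'\in U$ and $0<r<1$. By the preceding paragraph, $f$ is bounded above on it. Property (L) now makes $f$ locally convex on every segment in $U$. Thus $f_0=f+\delta_U$ is convex.

Next let $x\in U$ and $y\in\operatorname{dom}f$, and put $x_r=x+r(y-x)$. The convex function $r\mapsto f(x_r)$ on $[0,1)$ is monotone near $1$ and has a limit $\ell>-\infty$ there. If it is non-decreasing near $1$, then (2) gives $f(x_r)\le(1-\tau)f(x_r)+\tau f(y)$. Otherwise $\ell$ is finite, and we can pass to the limit in (2) for the pair $(x_r,y)$. In both cases $\ell\le f(y)$. Hence $f_0^*(u)\ge u^Ty-f(y)$ for all $u$. Since $f_0\ge f$, we obtain $f_0^*=f^*$.

In the same way, $g_0=g-\delta_{\operatorname{ri}(\operatorname{dom}g)}$ is concave and $g_0^*=g^*$. The pair $f_0,g_0$ satisfies (i), so
$$\inf_x[f(x)-g(Ax)]\le\inf_x[f_0(x)-g_0(Ax)]=\max_v\{g^*(v)-f^*(A^*v)\}.$$
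The reverse inequality always holds. □

**Lemma 2.3.** *Suppose that an unbounded function $F_0:K\to[0,\infty)$ satisfies $\sum c_jF_0(x+t_jh)\le0$ for all $x,h\in K$. Then there is a $\mu$-convex $f:\mathbb R\to(-\infty,0]$ with the following property. For $g=-\delta_{\{0\}}$ and $A=\mathrm{id}$, conditions (i)–(iii) hold, the infimum in (1) is finite, and the supremum is $-\infty$.*

**Proof.** Choose a $K$-linear projection $\Pi:\mathbb R\to K$ and put $f=-F_0\circ\Pi$. Then $f$ is $\mu$-convex, (i)–(iii) hold, and the infimum equals $f(0)$. Since $K$ is countable, the kernel of $\Pi$ is a non-zero rational vector space, hence dense. Therefore $f$ takes all its values already on $[0,1]$. It is unbounded below there, so $f^*\equiv+\infty$. □

## 3 The extension to mixtures of algebraic constants

Bernstein and Doetsch [3] proved that a midpoint convex function on an open interval is convex if it is bounded above. We first extend their theorem.

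**Theorem 3.1.** *Let $\mu$ be a mixture with algebraic constants that satisfies* (C), *and let $I\subseteq\mathbb R$ be an open interval. Then every $\mu$-convex function $f:I\to\mathbb R$ that is bounded above is convex.*

**Proof.** The function $F=\sup f-f$ is non-negative and satisfies
$$\sum c_jF(x+t_jh)\le0\qquad\text{whenever }x,\,x+h\in I.\tag{3}$$
Choose a prime $p$ with $\sqrt p\notin K$ and put $W=K(\sqrt p)$. We shall prove that $F$ agrees on $W\cap I$ with a concave function. This suffices. Indeed, an affine change of variable sends any two given points to $0$ and $1$, so $f$ is then midpoint convex and [3] applies.

*Setting.* Let $V=W\otimes_{\mathbb Q}\mathbb R$. It is the product of one copy of $\mathbb R$ for each real embedding of $W$ and one copy of $\mathbb C$ for each pair of non-real embeddings. We give it componentwise multiplication and the Euclidean norm. The ring of integers $\Lambda$ of $W$ is a lattice in $V$. **On $V$, the $t_j$ act through their conjugates, whereas $c_j$, $w_j$ and $\tau$ act as real scalars.**

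Two real coordinates of $V$ are distinguished. The coordinate $\iota$ comes from the inclusion $W\subseteq\mathbb R$. The coordinate $s$ comes from the embedding that fixes $K$ and sends $\sqrt p$ to $-\sqrt p$. Write $v=(s,z)$, where $z$ collects all coordinates other than $s$, including $\iota$. Then
$$\Omega:=\{v\in V:\iota(v)\in I\}=\mathbb R\times Y$$
with $Y$ open. The purpose of passing from $K$ to $W$ is to obtain the direction $s$, in which $\Omega$ is unbounded and each $t_j$ acts as a number in $(0,1)$.

By Minkowski's convex body theorem there is a non-zero $\omega\in\Lambda$ whose coordinates other than $s$ have modulus at most $1/2$. Its field norm is a non-zero integer, so after a change of sign $\lambda:=s(\omega)\ge2$. Define
$$D_n(s,z)=(\lambda^{-2n}s,z).$$
By a *coset* we mean a set $\Gamma=\xi+N\Lambda$ with $\xi\in W$ and $N$ a positive integer. The lattice $D_n(N\Lambda)$ contains $D_n(\omega^nN\Lambda)$, which has a basis of vectors of length $O(2^{-n})$. Consequently, for each coset $\Gamma$,
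$$\sup_{v\in V}\operatorname{dist}(v,D_n\Gamma)=O(2^{-n}).\tag{4}$$
In particular, Riemann sums over $D_n\Gamma$ of continuous compactly supported functions converge to their integrals. Finally, fix a positive integer $M$ with $Mt_j\in\Lambda$ for all $j$.

*Step 1. For each coset $\Gamma=\xi+N\Lambda$ and each compact $P\subseteq Y$,*
$$F(x)\le C(1+|s(x)|)^{e}\qquad\forall x\in\Gamma\cap(\mathbb R\times P),$$
*where the exponent $e\ge0$ does not depend on $\Gamma$ or $P$.*

Let $x\in\Gamma$ with $|s(x)|\ge MN$. Choose $m\ge0$ with $MN\lambda^m\le|s(x)|<MN\lambda^{m+1}$, and let $h=\pm MN\omega^m$, with $s(h)$ and $s(x)$ of opposite signs. All the points $x+t_jh$ belong to $\Gamma$. With $\rho=1-t_1/\lambda$ and $\kappa=\log2/\log\lambda$, we have
$$|s(x+t_jh)|\le\rho|s(x)|,\qquad |z(t_jh)|\le C_1|s(x)|^{-\kappa}\qquad(1\le j\le k+1),$$
where $C_1$ does not depend on $x$. If $x$ and $x+h$ lie in $\Omega$, then (3) and $F(x+h)\ge0$ give
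$$(1-\tau)F(x)\le\max_{1\le j\le k}F(x+t_jh).$$

Choose $\eta>0$ so that the closed $\eta$-neighbourhood $P'$ of $P$ lies in $Y$. Choose $L\ge MN$ with $C_1L^{-\kappa}/(1-\rho^\kappa)\le\eta$. Starting from $x\in\Gamma\cap(\mathbb R\times P)$, move to a point attaining the maximum above, and repeat as long as $|s|\ge L$.

The values of $|s|$ decrease at least geometrically, so the displacements in $z$ sum to at most $\eta$. Thus every point used, including each $x+h$, lies in $\mathbb R\times P'$. After at most $1+\log(1+|s(x)|)/\log(1/\rho)$ moves we reach the finite set $\Gamma\cap([-L,L]\times P')$. Each move costs a factor $(1-\tau)^{-1}$, which proves the claim.

*Step 2. Lattice averages of $F$ are bounded.*

For $\Gamma=\xi+N\Lambda$ define positive Radon measures on $\Omega$ by
$$\nu_n^\Gamma(\varphi)=\operatorname{covol}\big(D_n(N\Lambda)\big)\sum_{x\in\Gamma\cap\Omega}F(x)\,\varphi(D_nx),\qquad\varphi\in C_c(\Omega).$$
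Let $\varphi\ge0$, and let $h\in W$ have $|\iota(h)|$ sufficiently small in terms of $\varphi$. Multiplying (3) by $\varphi(D_nx)$ and summing over $\Gamma$ gives
$$\sum c_j\,\nu_n^{\Gamma+t_jh}\big(\varphi(\cdot-t_jD_nh)\big)\le0.\tag{5}$$

Fix $\Gamma$. Call $B\ge1$ a *growth rate* if $\nu_n^\Gamma(Q)=O(B^n)$ for every compact $Q\subseteq\Omega$. By Step 1 and (4), $\lambda^{2e}$ is a growth rate. We show that if $B$ is a growth rate, then so is $\max\{1,2^{-1/4}B\}$. After finitely many repetitions it follows that $1$ is a growth rate.

Let $\varphi\ge0$ be smooth with compact support, and put $r=2^{-n/2}$. By (4) there is an $h\in MN\Lambda$ with $u:=D_nh=(r,0)+O(r^2)$. Then $\Gamma\pm t_jh=\Gamma$. Taylor's formula gives
$$\sum c_j\big[\varphi(\cdot-t_ju)+\varphi(\cdot+t_ju)\big]=\gamma r^2\partial_s^2\varphi+O(r^3)$$
uniformly, with all supports in a fixed compact subset of $\Omega$ for large $n$. Adding (5) for $h$ and $-h$, we obtain
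$$\nu_n^\Gamma(\partial_s^2\varphi)\le C\,2^{-n/2}B^n.\tag{6}$$

Take non-negative $\psi_1\in C_c^\infty(\mathbb R)$ and $\psi_2\in C_c^\infty(Y)$, with $\psi_1$ even, and put
$$\chi(s)=\frac12\int\big(|s-s'|-|s-\lambda^{-2}s'|\big)\psi_1(s')\,ds'.$$
Then $\chi''=\psi_1-\lambda^2\psi_1(\lambda^2\,\cdot)$, so $\chi$ is smooth. Since $\psi_1$ is even and $|s-s'|+|s+s'|=2\max\{|s|,|s'|\}$, the function $\chi$ is non-negative and has compact support.

Let $X_n=\nu_n^\Gamma(\psi_1\otimes\psi_2)$. By the definition of the measures, also $X_n=\nu_{n+1}^\Gamma(\lambda^2\psi_1(\lambda^2\,\cdot)\otimes\psi_2)$. Hence (6) yields
$$X_{n+1}-X_n=\nu_{n+1}^\Gamma\big(\partial_s^2(\chi\otimes\psi_2)\big)\le C'\,2^{-n/2}B^n.$$
Summation gives $X_n=O(\max\{1,2^{-1/4}B\}^n)$. Given a compact $Q\subseteq\Omega$, we can choose $\psi_1\otimes\psi_2\ge1$ on $Q$. This completes the step.

*Step 3. Along a subsequence, the averages over all cosets have the same limit.*

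There are countably many cosets. By Step 2 we may pass to a subsequence along which each $\nu_n^\Gamma$ converges vaguely to a positive Radon measure $\nu^\Gamma$. Given any $h\in W$ and a small $v\in V$, use (4) to choose $h_n\in h+MN\Lambda$ with $D_nh_n\to v$. Since $\Gamma+t_jh_n=\Gamma+t_jh$, inequality (5) gives
$$\sum c_j\,\nu^{\Gamma+t_jh}\big(\varphi(\cdot-t_jv)\big)\le0\qquad(\varphi\ge0).\tag{7}$$

Fix $N$ and $\varphi\ge0$, and put $\Phi(\xi)=\nu^{\xi+N\Lambda}(\varphi)$. Taking $v=0$, we get
$$E(\xi,h):=\sum c_j\Phi(\xi+t_jh)\le0\qquad\forall\xi,h\in W.$$
For fixed $h$, the elements $t_jh$ generate a finite subgroup of $W/N\Lambda$. The sum of $E(\cdot,h)$ over any translate of this subgroup is zero, because $\sum c_j=0$. Hence $E\equiv0$.

We now use the standard elimination for linear functional equations (cf. [15]). Write $\Delta_b\Phi=\Phi(\cdot+b)-\Phi$. Replacing $(\xi,h)$ by $(\xi-t_ib,h+b)$ and subtracting the original equation applies $\Delta_{(t_j-t_i)b}$ to the $j$-th term, and so removes the $i$-th term. Doing this for $i=1,\dots,k+1$ leaves
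$$\Delta_{b_1}\cdots\Delta_{b_{k+1}}\Phi=0\qquad\forall b_1,\dots,b_{k+1}\in W.$$
Thus $m\mapsto\Phi(\xi+mb)$ is a polynomial on $\mathbb Z$. It is also periodic, hence constant. So $\Phi$ is constant, and $\nu^{\xi+N\Lambda}$ does not depend on $\xi$.

It does not depend on $N$ either, since $\nu_n^{\xi+N\Lambda}$ is the arithmetic mean of the measures attached to the cosets of $NN'\Lambda$ inside $\xi+N\Lambda$. Denote the common limit by $\nu$.

*Step 4. There is a concave function $G_0$ on $I$ such that $d\nu=G_0(\iota(v))\,dv$.*

Let $G\ge0$ be the convolution of $\nu$ with a smooth non-negative mollifier. It is defined on a slightly smaller slab of the same form as $\Omega$. By (7), for each $x$ in that slab the function $v\mapsto\sum c_jG(x+t_jv)$ has a local maximum at $0$. Put $\theta=\sum c_jt_j$, computed in $V$, and $H=\nabla^2G(x)$. The first and second order conditions are
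$$DG(x)[\theta v]=0,\qquad \tau H(v,v)\le\sum w_jH(t_jv,t_jv)\qquad\forall v\in V.\tag{8}$$

The coordinate of $\theta$ at an embedding $\sigma$ is $\tau-\sum w_j\sigma(t_j)$. Let $V'$ be the product of those factors of $V$ in which it vanishes. These include the factor of $\iota$. By the first relation in (8), $G$ depends only on the component in $V'$. Condition (C), applied in each factor, gives
$$\sum w_j|t_jv|^2<\tau|v|^2\qquad\forall v\in V'\setminus\{0\}.$$
Suppose that the largest eigenvalue $\ell$ of $H$ on $V'$ is positive, and let $v$ be a corresponding unit eigenvector. Then (8) gives $\tau\ell\le\ell\sum w_j|t_jv|^2<\tau\ell$, which is impossible. So $G$ is concave.

A non-negative concave function is constant on every full line in its domain. Hence $G$ depends only on $\iota$. Shrinking the mollifier, we find that $\partial_\iota^2\nu\le0$ and that the derivatives of $\nu$ in the other coordinates vanish, in the sense of distributions. This proves the claim.

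*Step 5. $F=G_0$ on $W\cap I$.*

Fix $x\in W\cap I$. Let $\psi$ be a continuous probability density on $V$ supported in a small ball about $0$, and let $\beta=t_j-t_i$ with $j\ne i$. For a suitable $N$, the set $x+\beta\Lambda$ is a disjoint union of $\operatorname{covol}(N\Lambda)/\operatorname{covol}(\beta\Lambda)$ cosets of $N\Lambda$. Moreover $D_nx\to(0,z(x))$, and multiplication by $\beta$ scales volume by $\operatorname{covol}(\beta\Lambda)/\operatorname{covol}(\Lambda)$. Apply Steps 2–4 to the uniformly convergent test functions $\psi(\beta^{-1}(\cdot-D_nx))$. Along the subsequence we get
$$\operatorname{covol}(D_n\Lambda)\sum_{h\in\Lambda}\psi(D_nh)F(x+\beta h)\longrightarrow\int\psi(v)\,G_0\big(x+\beta\iota(v)\big)\,dv.$$

Now write (3) with $x-t_ih$ in place of $x$, multiply by $\operatorname{covol}(D_n\Lambda)\psi(D_nh)$, and sum over $h\in\Lambda$. In the limit,
$$c_iF(x)+\sum_{j\ne i}c_j\int\psi(v)\,G_0\big(x+(t_j-t_i)\iota(v)\big)\,dv\le0.$$
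Shrinking the support of $\psi$ gives $c_i(F(x)-G_0(x))\le0$ for every $i$. Since $c_0>0>c_1$, we conclude that $F(x)=G_0(x)$. □

We can now prove the main result.

**Theorem 3.2.** *For mixtures $\mu$ and $\mu'$ with algebraic constants, the following are equivalent.*

*(a) Both $\mu$ and $\mu'$ satisfy* (C).

*(b) In all dimensions, strong duality holds for every proper $\mu$-convex $f$, every proper $\mu'$-concave $g$ and every linear $A$ satisfying (i)–(iii).*

*If (a) fails, then, whether or not the constants are algebraic, there is a counterexample to (b) with $n=m=1$, $A=\mathrm{id}$, finite primal value and dual value $-\infty$.*

**Proof.** Under (a), Theorem 3.1 shows that $f$ and $-g$ have property (L). Lemma 2.2 gives (b).

Suppose that an embedding $\sigma$ violates (C) for $\mu$, and put $F_0(x)=|\sigma(x)|^2$ on $K$. Since $\sum c_j=\sum c_j\sigma(t_j)=0$, we have
$$\sum c_jF_0(x+t_jh)=|\sigma(h)|^2\Big(\tau-\sum w_j|\sigma(t_j)|^2\Big)\le0.$$
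Lemma 2.3 supplies the counterexample. If $\mu'$ violates (C), carry out the same construction for $\mu'$ and replace $(f,g)$ by $(-g,-f)$. □

**Remark 3.1.** Condition (C) holds for all weights when the constants are rational. For fixed algebraic constants it holds for all weights outside finitely many hyperplanes. Indeed, each of the finitely many embeddings other than the inclusion imposes the non-trivial equation $\sum w_j(\sigma(t_j)-t_j)=0$.

**Example 3.1.** Give $\sqrt2-1$, $1/2$, $2-\sqrt2$ the weights $\varepsilon/2$, $1-\varepsilon$, $\varepsilon/2$, where $0<\varepsilon<1$. Then $\tau=1/2$. The embedding $\sigma:\sqrt2\mapsto-\sqrt2$ satisfies
$$\sum w_j\sigma(t_j)=\frac12,\qquad\sum w_j|\sigma(t_j)|^2=\frac{1+\varepsilon(17+12\sqrt2)}4.$$
For $\mu=\mu'$ equal to this mixture, statement (b) therefore holds exactly when $\varepsilon<17-12\sqrt2$.

**Remark 3.2.** In Example 3.1, even below the threshold, finitely many instances of (2) together with $f\le0$ never imply $2f(1/2)\le f(0)+f(1)$. To see this, take $\Pi$ as in Lemma 2.3 and put $f(x)=-\exp(T\sigma(\Pi x))$ with $T>0$. This function violates the midpoint inequality at $0,1/2,1$.

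On the other hand, an instance of (2) with $\Pi x=\Pi y$ is an equality. Every other instance holds for large $T$, because $\sigma(t_1)<0$ and $\sigma(t_3)>1$, so that the largest exponent occurs on the left-hand side only. Thus Theorem 3.1 cannot be obtained from a finite identity of the kind used in [6].

## 4 The case of transcendental constants

The counterexamples in Theorem 3.2 have an infinite duality gap. We first show that no other kind exists, whatever the constants.

**Theorem 4.1.** *Let $\mu,\mu'$ be arbitrary mixtures. Let $f$ be proper and $\mu$-convex, let $g$ be proper and $\mu'$-concave, and assume (i)–(iii). If $\operatorname{dom}f^*$ and $\operatorname{dom}g^*$ are non-empty, then strong duality holds. In particular, it holds whenever the supremum in (1) is not $-\infty$.*

**Proof.** Both $f$ and $-g$ have affine minorants. By Lemma 2.2 it is therefore enough to show that a bounded $\mu$-convex function $f$ on an open interval $I$ is convex.

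We use a Banach integral ([2], [12]). This is a positive linear functional $\mathcal I$ on all bounded functions on $\mathbb R$ with bounded support. It extends the Riemann integral and satisfies
$$\mathcal I\big(u(\beta\,\cdot+b)\big)=|\beta|^{-1}\mathcal I(u)\qquad(\beta\ne0).$$
To obtain one, take a linear functional $\mathcal I_0$ dominated by the upper Riemann integral. Then average $|\beta|\mathcal I_0(u(\beta\,\cdot+b))$ with an invariant mean on the affine group of the line, which is solvable and hence amenable as a discrete group.

Put $T(\varphi)=\mathcal I(\varphi f)$. Since $|T(\varphi)|\le\sup|f|\int|\varphi|$, this defines a distribution on $I$. For smooth $\varphi\ge0$ with compact support and small $h$,
$$\sum c_jT\big(\varphi(\cdot-t_jh)\big)=\mathcal I\Big(\varphi\sum c_jf(\cdot+t_jh)\Big)\ge0.$$
Dividing by $h^2$ and letting $h\to0$ gives $\gamma T(\varphi'')\ge0$. So $T$ is represented by a convex function $G$.

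Fix $x\in I$ and a smooth probability density $\psi$ supported near $0$. Applying $\mathcal I$ to the non-negative function $h\mapsto\psi(h)\sum_jc_jf(x+(t_j-t_i)h)$ gives
$$c_if(x)+\sum_{j\ne i}c_j\int\psi(h)\,G\big(x+(t_j-t_i)h\big)\,dh\ge0.$$
Shrinking the support of $\psi$ yields $c_i(f(x)-G(x))\ge0$. Taking $i=0$ and $i=1$, we get $f=G$. □

Without dual feasibility, almost every choice of two or more constants admits a counterexample.

**Theorem 4.2.** *If two of the constants of $\mu$ are algebraically independent over $\mathbb Q$, then* (C) *fails for every choice of weights. Hence statement (b) of Theorem 3.2 fails for every $\mu'$.*

**Proof.** Let $\mathfrak p$ be the ideal of rational polynomials vanishing at $t=(t_1,\dots,t_k)$. Its zero set $X\subseteq\mathbb C^k$ has pure dimension $\operatorname{trdeg}_{\mathbb Q}K\ge2$. Let $Z$ be an irreducible component, containing $t$, of the intersection of $X$ with the hyperplane $\sum w_j\zeta_j=\tau$. Then $\dim Z\ge1$, so $Z$ is unbounded.

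A rational polynomial outside $\mathfrak p$ does not vanish at $t$. Its zero set is therefore nowhere dense in $Z$ for the Euclidean topology. By Baire's theorem, the points $\zeta\in Z$ at which no such polynomial vanishes are dense in $Z$. Each of them defines an embedding of $K$ by $\sigma(t_j)=\zeta_j$. Choosing $|\zeta|$ large violates (C). □

In transcendence degree one, duality can hold, as the case $k=1$ in Theorem 2.1 shows. However, there is a second obstruction which (C) does not detect.

**Theorem 4.3.** *Let $\alpha\in(0,1/6)$ be transcendental, and put*
$$P_+=\{\tfrac13+\alpha,\ \tfrac13+2\alpha,\ \tfrac23+\alpha\},\qquad P_-=\{\tfrac13-\alpha,\ \tfrac13-2\alpha,\ \tfrac23-\alpha\}.$$
*Let $\mu$ give weight $1/4$ to each element of $P_+$ and weight $1/12$ to each element of $P_-$. Then $\mu$ satisfies* (C), *but statement (b) of Theorem 3.2 fails for every $\mu'$.*

**Proof.** Here $K=\mathbb Q(\alpha)$ and $\sum w_j\sigma(t_j)-\tau=\frac23(\sigma(\alpha)-\alpha)$. This vanishes only for the inclusion, so (C) holds.

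Let $J=\{\pi\}\cup\{\pi+1/m:m\ge1\}$, an infinite compact set of transcendental numbers. For $\zeta\in J$ let $\sigma_\zeta:K\to\mathbb R$ be the embedding with $\sigma_\zeta(\alpha)=\zeta$, and put
$$\|x\|=\max_{\zeta\in J}|\sigma_\zeta(x)|.$$
Write $K$ as an increasing union of finitely generated additive groups $\Lambda_1\subseteq\Lambda_2\subseteq\cdots$, and let $l(x)$ be the least $m$ with $x\in\Lambda_m$.

A basis of $\Lambda_m$ consists of rational functions of $\alpha$ that are linearly independent over $\mathbb Q$. As functions on the infinite set $J$, they are then linearly independent over $\mathbb R$. Thus $\|\cdot\|$ extends to a norm on $\Lambda_m\otimes\mathbb R$, and bounded subsets of $\Lambda_m$ are finite.

Define a strict partial order on $K$ by
$$x\prec x'\iff l(x)\le l(x')\ \text{ and }\ \|x\|<\|x'\|.$$
Each $x$ has a finite number $d(x)$ of predecessors. Put $F_0(x)=12^{d(x)}$. Then $x\prec x'$ implies $F_0(x')\ge12F_0(x)$.

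Let $x,h\in K$ with $h\ne0$, and let $a$ be either $x$ or $x+h$. We claim that $a\prec x+th$ for some $t\in P_+\cup P_-$.

Choose $\zeta\in J$ with $|\sigma_\zeta(a)|=\|a\|$. We have $\sigma_\zeta(h)\neq0$, while $\sigma_\zeta(t)>1$ on $P_+$ and $\sigma_\zeta(t)<0$ on $P_-$. So the numbers $\sigma_\zeta(x+th)$ lie strictly on one side of $\sigma_\zeta(a)$ for $t\in P_+$, and strictly on the other side for $t\in P_-$. For one of the two triples, all three points $x+th$ therefore have norm greater than $\|a\|$.

Call these points $p_1,p_2,p_3$, in the order in which the triple is listed. Then
$$x=3p_1-p_2-p_3,\qquad x+h=2p_3-p_2.$$
Hence $l(a)\le\max_il(p_i)$, and the claim follows.

The claim shows that $F_0$ is unbounded. As every weight is at least $1/12$, it also gives
$$\sum w_jF_0(x+t_jh)\ge\max\{F_0(x),F_0(x+h)\}.$$
This is trivially true for $h=0$ as well, so Lemma 2.3 applies. □

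## 5 Conclusions

For algebraic constants, the duality theorem of [4] extends from a single convexity inequality to a finite average of such inequalities exactly when condition (C) holds. When (C) fails there is a counterexample on the real line, and under (i)–(iii) every counterexample has an infinite gap.

The restriction to algebraic constants cannot be removed from this equivalence. In transcendence degree at least two the extension always fails, and in transcendence degree one it can fail although (C) holds. Classifying the mixtures of transcendence degree one with at least two constants remains open.
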